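\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{gevp}[theorem]{GEVP}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\RL}{\mathcal R}
\newcommand{\TT}{\mathcal T}
\newcommand{\MM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\length}{length}

\title{Two-level DDM preconditioners with coarse spaces of optimal worst-case
size for positive Maxwell equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We study two-level additive Schwarz preconditioners for positive Maxwell
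equations in three dimensions, discretised by lowest order edge elements on
quasi-uniform tetrahedral meshes. The method of Bootland, Dolean, Nataf and
Tournier~\cite{BDNT20} is robust, but its coarse space contains all discrete
gradients. With a partition of unity computed by local energy minimisation, we
remove the gradients, keep the condition number bound, and estimate the coarse
dimension a priori for every spectral threshold $\tau\ge10$. Along the
subdomain interfaces, each cube of the size of the overlap contributes
$O(\Lambda+\alpha\sqrt\Lambda+\beta)$ vectors. Here $\Lambda$ is the contrast of
the measurable coefficients inside the materials, and $\alpha$, $\beta$ are the
scaled total area and total diameter of the convex polygons bounding the
materials. The mesh must resolve the materials. The constant depends only on the
shape of the elements and the multiplicity of the overlap. It is independent of
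the mesh size, of the jumps of both coefficients between materials, and of the
geometry and topology of the domain. On box decompositions we show that, in the
worst case, no coarse space can avoid any of the three terms.
\end{abstract}

\section{Domain decomposition and preliminaries}

\subsection{Domain decomposition}

Let $\Omega\subset\R^3$ be a bounded Lipschitz polyhedron with a conforming mesh
of closed tetrahedra. Let $V$ be the lowest order N\'ed\'elec space, with zero
tangential trace on a possibly empty union $\Gamma_D$ of boundary triangles. We
identify $u\in V$ with the vector of its edge integrals
$u_e=\int_e u\cdot dy$. The matrix $A$ represents
\[
 a(u,v):=\int_\Omega \nu\curl u\cdot\curl v+\gamma\,\varepsilon u\cdot v ,
\]
where $\gamma>0$ and $\nu=\mu^{-1}$, $\varepsilon$ are measurable, bounded,
symmetric and uniformly positive definite matrix fields. The energy norm and the
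$L^2$ norm over a union $E$ of elements are written $\|\cdot\|_{a,E}$ and
$\|\cdot\|_{0,E}$.

The elements are partitioned into closed subdomains $\omega_1,\dots,\omega_N$ of
any shape, with interface $\Gamma:=\bigcup_{i\ne j}\omega_i\cap\omega_j$. The
overlapping subdomains $\Omega_i$ are unions of elements.

\begin{assumption}\label{ass}
Every element has diameter at most $h$ and contains a ball of radius $\sigma h$.
For some $\delta\ge h$, each $\Omega_i$ contains all elements that lie in the
closed $\delta$-neighbourhood of $\omega_i$ for the maximum norm of $\R^3$.
\end{assumption}

This assumption is in force throughout, and $C$ denotes constants that
\emph{depend only on $\sigma$}. A ball of radius $h$ meets at most $C$ elements.
By scaling, on every element $T$, with edges $e$ and faces $F$,
\begin{equation}\label{eq:scaling}
 \|u\|_{0,T}^2\simeq h\sum_{e}u_e^2\simeq h^3\|u\|_{L^\infty(T)}^2,\qquad
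 \|\curl u\|_{0,T}^2\simeq h^{-1}\sum_{F}\Big(\int_{\partial F}u\cdot dy\Big)^2 .
\end{equation}

We use the algebraic notation of~\cite{BDNT20}. The restriction to the degrees
of freedom of $\Omega_i$ is $R_i$, the Dirichlet matrix is $A_i:=R_iAR_i^T$, and
the Neumann matrix is given by $(A_i^{Neu}R_iu,R_iu)=\|u\|_{a,\Omega_i}^2$. Both
are positive definite. Let $k_0:=\max_i\#\{j: R_jAR_i^T\neq0\}$, and let $k_1$ be
the largest number of subdomains $\Omega_i$ sharing an element. Then, by
\cite[Lemmas 7.9 and 7.13]{DJN},
\begin{equation}\label{eq:k0k1}
 \Big\|\sum_iR_i^T\mathbf U_i\Big\|_a^2\le k_0\sum_i\|R_i^T\mathbf U_i\|_a^2,
 \qquad \sum_i\|u\|_{a,\Omega_i}^2\le k_1\|u\|_a^2 .
\end{equation}
Given a coarse space $V_0\subset V$ with basis matrix $Z$ and $A$-orthogonal
projection $P_0$, the preconditioner is
\begin{equation}\label{eq:prec}
 M_2^{-1}:=Z(Z^TAZ)^{-1}Z^T+(I-P_0)M_1^{-1}(I-P_0^T),\qquad
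 M_1^{-1}:=\sum_{i=1}^NR_i^TA_i^{-1}R_i .
\end{equation}

\subsection{Preliminaries}\label{sub:prelim}

Our estimates involve three local quantities. To define them, partition the
elements in any way into \emph{materials} $\MM$, which need not be connected.
Let $\mathcal S$ be the union of their boundaries, so that
$\partial\Omega\subset\mathcal S$. Write $\mathcal S$ as a finite union of closed
convex polygons with disjoint relative interiors, called \emph{facets}, in such
a way that $\Gamma_D$ is a union of facets. A facet need not be a union of mesh
triangles. One admissible choice is the single material $\overline\Omega$.

Let $Q(x,t)$ be the open axis-parallel cube with centre $x$ and half side $t$.
Put
\[
 \rho:=\delta/9,\qquad Q_x:=Q(x,\rho),\qquad
 X:=\{x\in\rho\Z^3:\ \overline{Q(x,\rho/2)}\cap\Gamma\ne\emptyset\}.
\]
For $x\in X$, let $\Lambda_x\ge1$ be the least number such that every material
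has constants $\nu_\MM,\varepsilon_\MM>0$ with
\begin{equation}\label{eq:contrast}
 \nu_\MM I\le\nu\le\Lambda_x\nu_\MM I,\qquad
 \varepsilon_\MM I\le\varepsilon\le\Lambda_x\varepsilon_\MM I
 \qquad\text{a.e. in }\MM\cap Q_x .
\end{equation}
Nothing relates the constants of different materials. With the sum taken over
the facets $P$ that meet $Q_x$, we set
\begin{gather}
 \alpha_x:=\frac{\area(\mathcal S\cap Q_x)}{\rho^2},\qquad
 \beta_x:=\frac1\rho\sum_P\max\{h,\diam(P\cap Q_x)\},\nonumber\\
 n_x:=\min\big\{\Lambda_x+\alpha_x\sqrt{\Lambda_x}+\beta_x,\ (\delta/h)^2\big\}.
 \label{eq:nx}
\end{gather}
Both $\alpha_x$ and $\beta_x$ are at most $C$ times the number of facets meeting
$Q_x$. For every threshold $\tau\ge10$ we will construct, from local problems, a
coarse space such that
\begin{equation}\label{eq:main}
 \kappa(M_2^{-1}A)\le k_0k_1\tau,\qquad \dim V_0\le Ck_1\sum_{x\in X}n_x .
\end{equation}
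This is Theorem~\ref{thm:main}. Matching lower bounds on box decompositions are
given in Theorem~\ref{thm:lower}.

In~\cite{BDNT20,BDNT23} the bound $\kappa\le(1+k_1\tau)k_0$ is proved
for~\eqref{eq:prec} with a coarse space made of GenEO vectors~\cite{GenEO} and
all localised gradients. Its dimension is at least the number of interior mesh
vertices. Ma and Zhang~\cite{MZ} dispense with the gradients by using the
MS-GFEM coarse space, and prove exponential decay of its local eigenvalues. They
work with global ellipticity bounds and with regular decompositions whose
constants depend on the shape of the domain. On the other hand they cover higher
order elements and shape-regular meshes, which we do not. For jumping
coefficients, see also the analysis of the Hiptmair--Xu preconditioner~\cite{HX}
in~\cite{Hu}, and the count of low energy modes of fixed inclusions
in~\cite{CJW}. We know of no earlier bound on the size of a robust Maxwell coarse
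space that is sharp in the contrast, or whose constant is independent of both
the jumps and the geometry.

Two ideas come from the scalar case. Galvis and Efendiev~\cite{GE} showed that a
partition of unity adapted to the coefficient can reduce the coarse space.
Counting harmonic functions by comparing their energies layer by layer goes back
to Li and Wang~\cite{LW}. Hauck, Ma and Peterseim~\cite{HMP} used this idea to
bound the $n$-widths of scalar $A$-harmonic functions on concentric cubes in
$\R^3$ by $\exp(-c\sqrt{n/\Lambda})$, which is the scalar counterpart of the
first term in~\eqref{eq:nx}. For Maxwell's equations the main additional step is
Lemma~\ref{lem:layer}, which controls a field and its curl separately in each
material.

\section{An additive Schwarz method}

\subsection{The underlying partition of unity}\label{sub:pou}

Diagonal weights turn a gradient into a field with nonzero curl, whose relative
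energy is large when $\gamma$ is small. We therefore allow the matrices $D_i$ of
the partition of unity to be non-diagonal.

Assign each edge to one $\omega_i$ containing it, and let $D_i^0$ be the
resulting Boolean diagonal matrices, so that $\sum_iR_i^TD_i^0R_i=I$. If
$\rho<40h$, the overlap has boundedly many layers and we take $D_i:=D_i^0$. For
the rest of this subsection, $\rho\ge40h$.

Give each $x\in X$ a colour $c(x)\in\{1,\dots,8\}$ according to the parities of
the coordinates of $x/\rho$. Cubes $Q_x$ of the same colour are disjoint. For
$x,y\in X$ we write $y\prec x$ if $Q_y\cap Q_x\ne\emptyset$ and $c(y)<c(x)$; then
$|x-y|_\infty=\rho$. Let
\[
 t_c:=\rho/2+(10-c)h<3\rho/4,\qquad O_x:=\bigcup_{y\prec x}Q(y,t_{c(x)}).
\]
Let $\TT_x$ be the set of elements contained in $Q_x$, let $V_x$ be the space of
restrictions of $V$ to $\TT_x$, and let $a_x$ and $\|\cdot\|_x$ be the energy
product and norm on $\TT_x$. An edge of $\TT_x$ not in $\Gamma_D$ is called
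\begin{itemize}
\item \emph{inner} if it lies in $Q(x,t_{c(x)})$;
\item \emph{frozen} if it is not inner, and it lies in $O_x$ or belongs to an
element outside $\TT_x$;
\item \emph{free} otherwise.
\end{itemize}
For $w\in V_x$, we define $\Xi_xw$ as the minimiser of $\|v\|_x^2+\|w-v\|_x^2$
among all $v\in V_x$ with $v_e=w_e$ on inner edges and $v_e=0$ on frozen edges.
The map $\Xi_x$ is linear and costs one local solve. All elements around an inner
edge belong to $\TT_x$, so $\Xi_xw$ extends by zero to a member of $V$. With
$\Theta_x:=2\Xi_x-I$, the optimality condition and the parallelogram law read
\begin{gather}
 a_x(\Theta_xw,\phi)=0\quad\text{if $\phi_e=0$ on all edges that are not free},
 \label{eq:harm}\\
 \|\Xi_xw\|_x^2+\|w-\Xi_xw\|_x^2=\tfrac12\big(\|w\|_x^2+\|\Theta_xw\|_x^2\big).
 \label{eq:paral}
\end{gather}

Given $u\in V$, we remove it from a neighbourhood of $\Gamma$ one colour at a
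time. Starting from $u^{(0)}:=u$, let
\[
 g_x:=\Xi_x\big(u^{(c(x)-1)}|_{\TT_x}\big),\qquad
 u^{(c)}:=u^{(c-1)}-\sum_{c(x)=c}g_x .
\]

\begin{lemma}\label{lem:peel}
For $x\in X$, the field $u^{(c(x)-1)}$ vanishes on every element that meets
$O_x$. Moreover $u^{(8)}_e=0$ for every edge $e\subset\Gamma$.
\end{lemma}

\begin{proof}
We show by induction that $u_e^{(c)}=0$ whenever $e\subset Q(y,t_c)$ with
$y\in X$ and $c(y)\le c$. We may assume $e\not\subset\Gamma_D$. If $c(y)=c$, then
$e$ is inner for $y$ and lies in no other cube of this colour, so $u_e^{(c)}=0$.
If $c(y)<c$, then $u_e^{(c-1)}=0$. For any $x$ of colour $c$ such that $e$ is an
edge of $\TT_x$ we have $y\prec x$. Thus $e$ is inner or frozen for $x$, and in
both cases $(g_x)_e=0$. This completes the induction.

An element meeting $Q(y,t_c)$ lies in $Q(y,t_{c-1})$, which gives the first
claim. An edge in $\Gamma$ meets some $\overline{Q(y,\rho/2)}$ with $y\in X$ and
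hence lies in $Q(y,t_8)$, which gives the second.
\end{proof}

For each $x\in X$ fix an index $i(x)$ with $Q_x\cap\omega_{i(x)}\ne\emptyset$.
We define $D_i$ by
\begin{equation}\label{eq:Di}
 R_i^TD_iR_iu:=\sum_{i(x)=i}g_x+R_i^TD_i^0R_iu^{(8)}
 =\sum_{i(x)=i}g_x+\one_{\omega_i}u^{(8)},
\end{equation}
where the equality follows from Lemma~\ref{lem:peel}. To see that this makes
sense, let $Y_i$ be the smallest subset of $X$ that contains every $x$ with
$Q_x\cap\omega_i\neq\emptyset$ and contains $y$ whenever $y\prec x\in Y_i$. A
chain for $\prec$ has at most seven steps. Hence, for $x\in Y_i$, the cube $Q_x$
lies within distance $9\rho=\delta$ of $\omega_i$, and
\begin{equation}\label{eq:local}
 \TT_x\subset\Omega_i\qquad\text{for all }x\in Y_i .
\end{equation}
Since $g_x=\Xi_x\big((u-\sum_{y\prec x}g_y)|_{\TT_x}\big)$, the right-hand side
of~\eqref{eq:Di} depends only on $R_iu$, and its nonzero degrees of freedom
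belong to $\Omega_i$. Summing over $i$ gives
\begin{equation}\label{eq:pou}
 \sum_{i=1}^NR_i^TD_iR_i=I .
\end{equation}

\subsection{Additive Schwarz with GenEO}\label{sub:geneo}

\begin{gevp}\label{gevp}
In each subdomain $1\le i\le N$, find the eigenpairs
$(\mathbf V_{ik},\lambda_{ik})$ of
\[
 D_i^TA_iD_i\mathbf V_{ik}=\lambda_{ik}A_i^{Neu}\mathbf V_{ik}.
\]
For a threshold $\tau\ge1$, the coarse space $V_0$ is the span of all vectors
$R_i^TD_i\mathbf V_{ik}$ with $\lambda_{ik}>\tau$.
\end{gevp}

No near-kernel space is added. Let $\pi_i$ be the $A_i^{Neu}$-orthogonal
projection on the span of the selected $\mathbf V_{ik}$. Expansion in
eigenvectors gives
\begin{equation}\label{eq:gevp}
 \|R_i^TD_i(I-\pi_i)R_iu\|_a^2\le\tau\|u\|_{a,\Omega_i}^2 .
\end{equation}

The condition number is estimated as in~\cite{BDNT20}. On the space of tuples
$\mathcal U=(\mathbf U_0,\mathbf U_1,\dots,\mathbf U_N)$ define
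\[
 b(\mathcal U,\mathcal U):=\|Z\mathbf U_0\|_a^2+\sum_i\|R_i^T\mathbf U_i\|_a^2,
 \qquad \RL\,\mathcal U:=Z\mathbf U_0+(I-P_0)\sum_iR_i^T\mathbf U_i .
\]
If $B_D$ is the matrix of $b$, then $M_2^{-1}=\RL B_D^{-1}\RL^T$. The fictitious
space lemma (see~\cite[Lemma 2.3]{BDNT23}) places the spectrum of $M_2^{-1}A$ in
$[c_T,c_R]$, provided that
$\|\RL\,\mathcal U\|_a^2\le c_R\,b(\mathcal U,\mathcal U)$ for all $\mathcal U$
and that every $u$ has a preimage with
$c_T\,b(\mathcal U,\mathcal U)\le\|u\|_a^2$.

\medskip
$\bullet$ $\RL$ is onto:\\
Let $u':=(I-P_0)u$, and choose $Z\mathbf U_0=P_0u$ and
$\mathbf U_i=D_i(I-\pi_i)R_iu'$. Since $R_i^TD_i\pi_iR_iu'\in V_0$, the
identity~\eqref{eq:pou} gives $\RL\,\mathcal U=u$.

\medskip
$\bullet$ Continuity of $\RL$:\\
The two terms of $\RL\,\mathcal U$ are $A$-orthogonal, so~\eqref{eq:k0k1} gives
$c_R=k_0$.

\medskip
$\bullet$ Stable decomposition with $\RL$:\\
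For the preimage above, \eqref{eq:gevp} and~\eqref{eq:k0k1} give
\[
 b(\mathcal U,\mathcal U)\le\|P_0u\|_a^2+k_1\tau\|u'\|_a^2\le k_1\tau\|u\|_a^2 .
\]

We conclude that
\begin{equation}\label{eq:kappa}
 \kappa(M_2^{-1}A)\le k_0k_1\tau .
\end{equation}
Bounds of this form are standard for GenEO, see~\cite{Spillane}, and the proof
has used nothing about $D_i$ except~\eqref{eq:pou}. The purpose of our choice of
$D_i$ is that few eigenvalues exceed the threshold.

\section{The size of the coarse space}

In the first two subsections we assume $\rho\ge40h$, fix $x\in X$, and work in
\[
 W_x:=\{w\in V_x:\ w=0\text{ on every element of $\TT_x$ that meets }O_x\}.
\]

\subsection{Cutting a field across one layer}

Let $B\subset Q(x,\rho-h)$ be a closed axis-parallel cube of half side at least
$3\rho/4$. Let $\Sigma:=\partial B$ and let $L\subset\TT_x$ be the layer of
elements meeting $\Sigma$. We write $L_\MM$ for the set of elements of $L$ in the
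material $\MM$.

We say that $B$ is in \emph{general position} if its faces, edges and corners are
transversal to all simplices of the mesh, and to all facets and their sides and
corners. Almost every translate of a cube has this property. An element then
meets a face of $B$ in a polygon of positive area or not at all, and a facet
meets it in a segment or not at all. Let $m_\Sigma$ be the number of facets
meeting $\Sigma$, and let $l_\Sigma$ be the length of $\mathcal S\cap\Sigma$.

\begin{lemma}\label{lem:layer}
Let $B$ be in general position and $h\le s\le\rho$. There are at most
\[
 d_\Sigma:=C\big(\rho^2/s^2+l_\Sigma/s+m_\Sigma\big)
\]
homogeneous linear conditions such that, for every $w\in W_x$ satisfying them,
there is $v\in V_x$ with the following properties.
\begin{enumerate}
\item[(i)] $v_e=w_e$ if $e$ lies in the interior of $B$, and $v_e=0$ if
$e\cap B=\emptyset$ or $e\subset O_x$.
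\item[(ii)] For every material $\MM$,
\[
 \|v\|_{0,L_\MM}\le C\frac sh\|w\|_{0,L_\MM},\qquad
 \|\curl v\|_{0,L_\MM}\le C\frac sh\|\curl w\|_{0,L_\MM}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We split the trace of $w$ on $\Sigma$ into a gradient and a remainder controlled
by the curl, as in a regular decomposition~\cite{HX}. The potential is given by
an explicit variant of Poincar\'e's homotopy formula.

\medskip
$\bullet$ Convex cells:\\
Cut each face of $B$ into rectangles, using a uniform grid of spacing between
$s/2$ and $s$ and the planes of the faces of the at most $26$ cubes forming
$O_x$. There are at most $C\rho^2/s^2$ rectangles, and an element meets at most
$C$ of them. In a rectangle $R$ the facets leave $m_R$ non-crossing segments. A
segment of length $l$ meets at most $C(1+l/s)$ rectangles, so
$\sum_Rm_R\le C(m_\Sigma+l_\Sigma/s)$.

Fix a generic direction in $R$ and call it vertical. From each end point of a
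segment and each corner of $R$, draw vertical lines up and down to the next
segment or to $\partial R$. This is the trapezoidal
decomposition~\cite[Section 6.1]{dB}. It divides $R$ into at most $C(1+m_R)$
trapezoids or triangles, each of which is the part of a vertical strip between
two segments or sides of $R$. We keep those contained in $\overline\Omega$ and
call them \emph{cells}. They are taken closed.

The interior of a cell misses $\mathcal S$, so each cell lies in one material. We
say that an element $T$ \emph{overlaps} a cell $K$ if $T\cap K$ has positive
area; they then lie in the same material. By general position, $K$ is covered by
the elements overlapping it, and $T\cap\Sigma$ is covered by the cells that $T$
overlaps. The corners of the cells and the end points of the segments are called
\emph{nodes}. A cell has at most four corners, and a node lies in the interior of
a side of at most two cells. Hence the number of cells, plus the number of pairs
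formed by a cell and a node on its boundary, is at most $d_\Sigma$.

\medskip
$\bullet$ A potential on one cell:\\
A cell $K$ is convex, with area $|K|$ and perimeter at most $4s$. Let $o$ and
$r_K$ be the centre and radius of a largest inscribed disc. The area of a convex
polygon is at most its inradius times its perimeter, so $|K|\le4sr_K$.
Parametrise $\partial K$ by $y(\theta)$, $\theta\in\R/\Z$, proportionally to the
area swept from $o$, and use the coordinates
\[
 \Phi(r,\theta):=o+r(y(\theta)-o),\qquad 0\le r\le1 .
\]
The area element is $2|K|r\,dr\,d\theta$. Let $K_r:=o+r(K-o)$. Since
$|\nabla r|\le1/r_K$ and $|\nabla\theta|=|\partial_r\Phi|/(2|K|r)$, we have
\begin{equation}\label{eq:polar}
 |\partial_r\Phi|\le2s,\qquad |K|\,|\nabla r|\le4s,\qquad
 |K|\,r\,|\nabla\theta|\le s,
\end{equation}
however thin the cell is.

Write $w\cdot dy=w_r\,dr+w_\theta\,d\theta$ on $K$ and let $f$ be the normal
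component of $\curl w$, so that
$\partial_rw_\theta-\partial_\theta w_r=2|K|rf$. A bar denotes the mean over
$\theta$. Let $J\phi$ be the periodic primitive of $\phi-\bar\phi$ in $\theta$
with mean zero; it satisfies $|J\phi|\le\int_0^1|\phi|\,d\theta$. Define
\begin{equation}\label{eq:p}
 p_K(r,\theta):=(Jw_\theta)(r,\theta)-\int_r^1\bar w_r(r')\,dr' .
\end{equation}
For a segment $\ell\subset K$ from $\xi$ to $\xi'$, put
$z(\ell):=\int_\ell w\cdot dy-p_K(\xi')+p_K(\xi)$. We claim that
\begin{equation}\label{eq:z}
 |z(\ell)|\le\int_K\varrho_\ell|f|,\qquad
 \varrho_\ell(y):=2\cdot\one[\ell\cap\partial K_{r(y)}\ne\emptyset]
 +\int_{\ell\setminus K_{r(y)}}|d\theta| .
\end{equation}

If $w$ is smooth, then $J\partial_\theta w_r=w_r-\bar w_r$, and
$\bar w_\theta(r)=\int_{K_r}f$ by Stokes' theorem. Therefore
\[
 w\cdot dy-dp_K=-J(2|K|rf)\,dr+\Big(\int_{K_r}f\Big)d\theta .
\]
We integrate along $\ell$. The function $r$ is convex on $\ell$, so it takes
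almost every value at most twice. This gives the first term of $\varrho_\ell$,
and Fubini's theorem gives the second.

For an edge element field, pull $w$ back by a homothety about $o$ with ratio
slightly below one, and mollify in the plane of $K$. The resulting fields and
their curls are uniformly bounded, and the curls converge almost everywhere. By
Stokes' theorem and tangential continuity, the integrals along every segment
converge too. Each value of $p_K$ is an average of such integrals along polygonal
paths of bounded length, so~\eqref{eq:z} passes to the limit.

\medskip
$\bullet$ The linear conditions and the field $v$:\\
For every cell $K$ we require that $\int_{\partial K}w\cdot dy=0$ and that $p_K$
vanish at all nodes on $\partial K$. These are at most $d_\Sigma$ conditions. The
first one gives $dp_K=w\cdot dy$ along $\partial K$. Two cells can only meet in a
node or in a segment joining two nodes, so the $p_K$ form a continuous function
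$p$ on $\Sigma\cap\overline\Omega$. Consequently $z(\ell)$ is defined, and
additive, for all segments $\ell\subset\Sigma\cap\overline\Omega$.

The function $p$ vanishes on $\Sigma\cap\Gamma_D$, because this set consists of
segments between nodes along which $dp=w\cdot dy=0$. It also vanishes on
$\Sigma\cap\overline\Omega\cap O_x$. Indeed, a cell meeting the open set $O_x$ has
its interior in $O_x$, and then $w=0$ on the cell.

For an oriented mesh edge $e$ and triangle $F$, define chains $e_\Sigma$ and
$F_\Sigma$ on $\Sigma$ by
\[
 \partial(e\cap B)=(\partial e)\cap B+e_\Sigma,\qquad
 \partial(F\cap B)=(\partial F)\cap B+F_\Sigma .
\]
Thus $e_\Sigma$ consists of at most two signed points and $F_\Sigma$ of at most
six oriented segments. Taking the boundary of the second identity gives
$\partial F_\Sigma=-(\partial F)_\Sigma$. We define
\begin{equation}\label{eq:v}
 v_e:=\int_{e\cap B}w\cdot dy-p(e_\Sigma).
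\end{equation}
This vanishes for $e\subset\Gamma_D$ and for $e\subset O_x$. Hence $v\in V_x$ and
(i) holds. By Stokes' theorem on $F\cap B$,
\begin{equation}\label{eq:curlv}
 \int_{\partial F}v\cdot dy=\int_{F\cap B}\curl w\cdot n_F-z(F_\Sigma).
\end{equation}
By~\eqref{eq:scaling}, the integrals on the right of~\eqref{eq:v}
and~\eqref{eq:curlv} contribute at most $C\|w\|_{0,T}^2$ and
$C\|\curl w\|_{0,T}^2$ to the respective squared norms on an element $T$. We now
fix a material $\MM$ and estimate the other two terms.

\medskip
$\bullet$ Estimate of the curl:\\
Let $\ell$ range over the intersections of faces of elements of $L_\MM$ with
faces of $B$. Split each $\ell$ into non-overlapping pieces $\ell_K$ lying in
distinct cells $K\subset\MM$. Set $\varrho_\ell:=\varrho_{\ell_K}$ on these cells
and $\varrho_\ell:=0$ elsewhere. By~\eqref{eq:polar}, the points $y\in K$ with
$r(y)\in r(\ell_K)$ fill an area of at most $8s|\ell_K|$. The second term of
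$\varrho_{\ell_K}$ has integral $\int_{\ell_K}|K|r^2|d\theta|\le s|\ell_K|$.
Hence $\int\varrho_\ell\le Csh$.

Each curve $\partial K_r$, and each ray from $o$ to $\partial K$, has length at
most $4s$ and so meets at most $Cs/h$ of the segments $\ell$. Since
$\int_{\ell_K}|d\theta|$ is at most the measure of the set of rays meeting
$\ell_K$, we get $\sum_\ell\varrho_\ell\le Cs/h$ almost everywhere. The
Cauchy--Schwarz inequality in~\eqref{eq:z} now yields
\[
 \sum_\ell z(\ell)^2\le Csh\sum_\ell\int\varrho_\ell f^2
 \le Cs^2\int_{\Sigma\cap\MM}f^2\le Cs^2h^{-1}\|\curl w\|_{0,L_\MM}^2 .
\]
With~\eqref{eq:curlv} and~\eqref{eq:scaling}, this is the second bound in (ii).

\medskip
$\bullet$ Estimate of the field:\\
Let $\xi$ range over the points where edges of elements of $L_\MM$ cross
$\Sigma$. Assign to each of them one cell $K(\xi)\subset\MM$ containing it.
By~\eqref{eq:p}, we have
$|p(\xi)|\le\sum_{T\in L_\MM}k(\xi,T)\|w\|_{L^\infty(T)}$. Here $k(\xi,T):=0$
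unless $T$ overlaps $K=K(\xi)$, in which case
\[
 k(\xi,T):=\length(T\cap\partial K_{r(\xi)})
 +\int_0^1\!\!\int_{r(\xi)}^1\one_T(\Phi)\,|\partial_r\Phi|\,dr\,d\theta .
\]
By convexity $k(\xi,T)\le Ch$, and $\sum_Tk(\xi,T)\le Cs$ because a point lies in
at most $C$ elements. We claim that also
\begin{equation}\label{eq:column}
 \sum_\xi k(\xi,T)\le Cs\qquad\text{for every }T .
\end{equation}

First we sum over the points assigned to a single cell $K$. A disc of radius $h$
contains at most $C$ points $\xi$. So a closed set $E$ bounded by one or two of
the curves $\partial K_r$ contains at most $C(|E|/h^2+s/h)$ of them. The first
term of $k$ vanishes unless $r(\xi)\in r(T\cap K)$. By~\eqref{eq:polar}, this
confines $\xi$ to such a set with $|E|\le8sh$, and the first terms add up to at
most $Ch\cdot s/h=Cs$. The second terms add up to at most
\[
 C\int_0^1\!\!\int_0^1\Big(\frac{r^2|K|}{h^2}+\frac sh\Big)
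 \one_T(\Phi)\,|\partial_r\Phi|\,dr\,d\theta
 \le C\frac{s\,|T\cap K|}{h^2}+C\frac sh\,h\le Cs .
\]

An element may overlap many cells, so it remains to sum over the cells. Fix one of
the rectangles $R$ that $T$ meets. The interior of $T\cap R$ is convex and misses
all segments. Hence a cell of $R$ that $T$ overlaps contains the whole part of
$T\cap R$ in its vertical strip, and the strips of these cells have disjoint
interiors. At most two of the strips are wider than $h$, and for those cells we
use the estimate just proved. All the others lie in one strip of width $3h$. Its
intersection with $R$ contains at most $Cs/h$ points $\xi$, each contributing at
most $Ch$. This proves~\eqref{eq:column}.

The Cauchy--Schwarz inequality now gives
\[
 h\sum_\xi p(\xi)^2\le Chs^2\sum_{T\in L_\MM}\|w\|_{L^\infty(T)}^2
 \le C(s/h)^2\|w\|_{0,L_\MM}^2 .
\]
With~\eqref{eq:v} and~\eqref{eq:scaling}, this is the first bound in (ii).
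\end{proof}

Multiply the squares of the two bounds in (ii) by $\gamma\varepsilon_\MM$ and
$\nu_\MM$, respectively, and sum over the materials. By~\eqref{eq:contrast} there
is $C_1\ge1$, depending only on $\sigma$, such that
\begin{equation}\label{eq:layerenergy}
 \|v\|_{a,L}\le C_1\sqrt{\Lambda_x}\,\frac sh\,\|w\|_{a,L}.
\end{equation}
Neither $\gamma$ nor the jumps appear here.

\subsection{Choosing the layer}

The factor $s/h$ in~\eqref{eq:layerenergy} is large. It is compensated by the
fact that about $\rho/h$ disjoint layers are available, most of which carry
little energy.

\begin{lemma}\label{lem:count}
There is a subspace $W_x'\subset W_x$ of codimension at most $Cn_x$ on which
$\|\Theta_xw\|_x\le1.01\,\|w\|_x$.
\end{lemma}

\begin{proof}
Diagonalise the form $\|\Theta_xw\|_x^2$ with respect to $\|w\|_x^2$ on $W_x$.
This gives $W_x=W_x'\oplus U$, where the desired bound holds on $W_x'$ and
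\begin{equation}\label{eq:bad}
 \|\Theta_xw\|_x>1.01\,\|w\|_x\qquad\text{for all }w\in U\setminus\{0\}.
\end{equation}
We have to bound $n:=\dim U$, and may assume $n\ge1$.

Let $m:=\lfloor\rho/(16h)\rfloor\ge\rho/(32h)$. Take closed cubes
$B_1,\dots,B_m$ with half sides $3\rho/4+2(j-1)h\le7\rho/8$. Choose their common
centre close to $x$, so that all of them are in general position and
$Q(x,t_{c(x)})\subset\operatorname{int}B_j$, $B_j\subset Q(x,\rho-h)$. The layers
$L_j$ of their boundaries $\Sigma_j$ have no element in common.

Suppose that $w\in W_x$ and that $v$ has property (i) of Lemma~\ref{lem:layer}
for $B_j$. Then $v$ and $\Xi_xw$ agree on all inner and frozen edges.
By~\eqref{eq:harm}, $\|\Theta_xw\|_x^2=a_x(2v-w,\Theta_xw)$. On each element
outside $L_j$ we have $2v-w=\pm w$, and therefore
\begin{equation}\label{eq:test}
 \|\Theta_xw\|_x^2\le\|w\|_x\|\Theta_xw\|_x
 +2\|v\|_{a,L_j}\|\Theta_xw\|_{a,L_j}.
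\end{equation}

If $w$ vanishes on $L_1$, we can take $v=\one_{B_1}w$ and find
$\|\Theta_xw\|_x\le\|w\|_x$. By~\eqref{eq:bad}, $n$ is at most the number of edges
of $L_1$, so $n\le C(\rho/h)^2$. Now put
\[
 s:=\frac{\rho}{51200\,C_1\sqrt{\Lambda_x}} .
\]
If $s<h$, then $(\rho/h)^2\le C\Lambda_x$ and we are done. Assume $s\ge h$.

A mesh triangle in $\mathcal S$ meets at most one $\Sigma_j$. If it does, it lies
in $Q_x$, has area at least $h^2/C$, and adds at most $Ch$ to $l_{\Sigma_j}$.
Hence $\sum_jl_{\Sigma_j}\le C\rho^2\alpha_x/h$. A facet $P$ meets at most
$1+\diam(P\cap Q_x)/(2h)$ of the surfaces, so
$\sum_jm_{\Sigma_j}\le2\rho\beta_x/h$. The mean $\bar d$ of the numbers
$d_{\Sigma_j}$ thus satisfies
\[
 \bar d\le C\big(\Lambda_x+\alpha_x\sqrt{\Lambda_x}+\beta_x\big).
\]

On $U$, consider the $n$ eigenvalues of $\|w\|_{a,L_j}^2$ with respect to
$\|w\|_x^2$, and the $n$ eigenvalues of $\|\Theta_xw\|_{a,L_j}^2$ with respect to
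$\|\Theta_xw\|_x^2$. The last form is definite on $U$ by~\eqref{eq:bad}. Let
$\vartheta_j$ be the sum of these $2n$ numbers. Traces are additive and the layers
are disjoint, so $\sum_j\vartheta_j\le2n$. Hence there is $j$ with
\[
 \frac{m\vartheta_j}{2n}+\frac{d_{\Sigma_j}}{\bar d}\le2 .
\]
For this $j$ we have $d_{\Sigma_j}\le2\bar d$, and at most $n/2$ of the $2n$
eigenvalues exceed $8/m$. So $U$ has a subspace of dimension at least $n/2$ on
which
\[
 \|w\|_{a,L_j}^2\le\frac8m\|w\|_x^2,\qquad
 \|\Theta_xw\|_{a,L_j}^2\le\frac8m\|\Theta_xw\|_x^2 .
\]
If $n>4\bar d$, this subspace contains some $w\ne0$ satisfying the conditions of
Lemma~\ref{lem:layer} for $B_j$. Then \eqref{eq:test} and~\eqref{eq:layerenergy}
give
\[
 \|\Theta_xw\|_x\le\Big(1+\frac{16\,C_1\sqrt{\Lambda_x}\,s}{hm}\Big)\|w\|_x
 \le1.01\,\|w\|_x ,
\]
contrary to~\eqref{eq:bad}. Thus $n\le4\bar d$.
\end{proof}

\subsection{The dimension estimate}

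\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\tau\ge10$. Let $V_0$ be the coarse space
of GEVP~\ref{gevp}, with the partition of unity of Section~\ref{sub:pou}. Then,
for every choice of materials and facets as in Section~\ref{sub:prelim},
\begin{gather*}
 \kappa(M_2^{-1}A)\le k_0k_1\tau,\\
 \dim V_0\le Ck_1\sum_{x\in X}
 \min\big\{\Lambda_x+\alpha_x\sqrt{\Lambda_x}+\beta_x,\ (\delta/h)^2\big\},
\end{gather*}
where $C$ depends only on $\sigma$.
\end{theorem}

\begin{proof}
The first bound is~\eqref{eq:kappa}. By the min-max principle, the number of
eigenvalues $\lambda_{ik}>10$ is at most the codimension of any subspace of
vectors $R_iu$ on which
\begin{equation}\label{eq:ten}
 \|R_i^TD_iR_iu\|_a^2\le10\,\|u\|_{a,\Omega_i}^2 .
\end{equation}

Let $\rho<40h$. If $u_e=0$ on all edges in $\Gamma\cap\omega_i$, then
$R_i^TD_i^0R_iu=\one_{\omega_i}u$ and~\eqref{eq:ten} holds. An edge lies in at
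most $C$ of the $\omega_i$, and $\Gamma$ contains at most $C\,\#X$ edges. Since
$n_x\ge1$, the result follows.

Let $\rho\ge40h$. By Lemma~\ref{lem:peel}, $u^{(c(x)-1)}|_{\TT_x}\in W_x$. We
require that this field belong to $W_x'$ for every $x\in Y_i$. These are at most
$C\sum_{x\in Y_i}n_x$ linear conditions on $R_iu$. Put
\[
 \tilde u^{(c)}:=u-\sum_{x\in Y_i,\ c(x)\le c}g_x .
\]
By the definition of $Y_i$, we have $\tilde u^{(c(x)-1)}=u^{(c(x)-1)}$ on $\TT_x$
for $x\in Y_i$, and $\tilde u^{(8)}=u^{(8)}$ on $\omega_i$. Let
$q:=(1+1.01^2)/2$. Cubes of one colour are disjoint, so \eqref{eq:paral},
\eqref{eq:local} and Lemma~\ref{lem:count} give
\[
 \sum_{x\in Y_i,\ c(x)=c}\|g_x\|_a^2+\|\tilde u^{(c)}\|_{a,\Omega_i}^2
 \le q\,\|\tilde u^{(c-1)}\|_{a,\Omega_i}^2 .
\]
Iterating over the eight colours,
\[
 \sum_{x\in Y_i}\|g_x\|_a^2+\|u^{(8)}\|_{a,\omega_i}^2
 \le q^8\|u\|_{a,\Omega_i}^2 .
\]
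Grouping the $g_x$ by colour writes~\eqref{eq:Di} as a sum of nine fields whose
energies add up to at most the left-hand side. As $9q^8<9.8$, we
obtain~\eqref{eq:ten}. Finally, each $\TT_x$ is nonempty, so
by~\eqref{eq:local} each $x$ belongs to at most $k_1$ of the sets $Y_i$.
\end{proof}

The algorithm does not use the materials, so the bound holds for the most
favourable way of choosing them. For cubic subdomains of side $H\ge\delta$ we have
$\#X\le CN(H/\delta)^2$. As an example, let $\Omega$ be a cube made of blocks of
side $d\le\delta$, each with arbitrary constant scalar values of $\nu$ and
$\varepsilon$. Then $\Lambda_x=1$, $\alpha_x\le C\delta/d$ and
$\beta_x\le C(\delta/d)^2$, so $\dim V_0\le Ck_1N(H/d)^2$. This is the order of the
number of blocks that touch $\Gamma$, while the overlap contains about $\delta/d$
times as many.

We have not tried to optimise the constants. In particular, for $\delta<360h$ the
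theorem only counts the edges on $\Gamma$. Its content is that the dimension stops
growing when the mesh is refined at fixed overlap.

\subsection{Larger thresholds}

A larger condition number can be traded for a smaller coarse space.

\begin{corollary}\label{cor:tau}
Suppose that~\eqref{eq:contrast} holds on the whole of each material, with one
number $\Lambda$ in place of $\Lambda_x$. Let $\tau\ge10$ and $\zeta:=\tau/10$.
Compute the maps $\Xi_x$ with the coefficients $\nu+(\zeta-1)\nu_\MM I$ and
$\varepsilon+(\zeta-1)\varepsilon_\MM I$ on $\MM$, and keep the true coefficients
in $A_i$, $A_i^{Neu}$ and~\eqref{eq:prec}. Then both bounds of
Theorem~\ref{thm:main} hold, with $\Lambda_x$ replaced by $1+10\Lambda/\tau$.
\end{corollary}

\begin{proof}
The modified form $\tilde a$ satisfies $a\le\tilde a\le\zeta a$ on every element.
Its contrast in each material is at most
$(\Lambda+\zeta-1)/\zeta\le1+10\Lambda/\tau$. On the subspace where
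\eqref{eq:ten} holds for $\tilde a$,
\[
 \|R_i^TD_iR_iu\|_a^2\le10\,\|u\|_{\tilde a,\Omega_i}^2
 \le\tau\|u\|_{a,\Omega_i}^2 ,
\]
which bounds the number of eigenvalues above $\tau$. The
estimate~\eqref{eq:kappa} needs only~\eqref{eq:pou}.
\end{proof}

\section{A lower bound for all coarse spaces}

\subsection{The underlying model problem}\label{sub:model}

Let $\Omega=(0,1)^3$ and $\Gamma_D=\partial\Omega$. Let $h_0$, $\delta$ and $H$ be
powers of two with $2h_0\le\delta\le H/8$ and $H\le1/2$. The mesh consists of cubes
of side $h_0$, each cut into the six Kuhn tetrahedra, so that $h=\sqrt3h_0$. The
$\omega_i$ are the $N=H^{-3}$ cubes of side $H$, and the $\Omega_i$ are their
closed $\delta$-neighbourhoods in $\overline\Omega$ for the maximum norm. Then
$k_0\le27$, $k_1\le8$ and $\#X\simeq N(H/\delta)^2$. All constants in this section
are absolute.

The examples consist of many short two-wire transmission lines crossing the
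overlap, in analogy with the high-conductivity channels of the scalar
theory~\cite{GE}. Fix powers of two $h_0\le t\le s\le\delta$, a number
$\Lambda\ge1$, and $\gamma\le1/(\Lambda s^2)$. Tile each slab
$|y_1-jH|\le3\delta$, $1\le j<1/H$, by translates of the box
$[-3\delta,3\delta]\times[0,4s]\times[0,4t]$. The number of boxes is
\[
 n=\frac{H^{-1}-1}{16\,st}\simeq\#X\,\frac{\delta^2}{st}.
\]
In the coordinates of one box, let $\Pi$ be its part with $|y_1|\le2\delta$. Its
two \emph{rods} are the parts of $\Pi$ where $t<y_3<2t$ and $y_2\in(s,2s)$ or
$y_2\in(3s,4s)$. The \emph{sheets} are the parts of $\Omega$ where
$y_3\in(t,2t)+4t\Z$. We consider two media with scalar coefficients.
\begin{itemize}
\item[(E)] $\nu=1$. Further, $\varepsilon=\Lambda$ in the rods, $\varepsilon=1$
in the rest of the sheets, and $\varepsilon=(t/s)^2$ elsewhere.
\item[(M)] $t=s$ and $\varepsilon=1$. Further, $\nu=\Lambda$ in the sets $\Pi$
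outside the rods, and $\nu=1$ elsewhere.
\end{itemize}

\begin{lemma}\label{lem:rods}
There is $c_0\in(0,1]$ such that, for both media, every subspace $V_0\subset V$
with $\dim V_0<n$ gives $\kappa(M_2^{-1}A)\ge c_0\Lambda s^2/\delta^2$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the continuous function that vanishes outside $(0,3)$, equals $1$
on $[1,2]$ and is linear in between. Let $\psi(y_1)$ equal $1$ for
$|y_1|\le2\delta$ and decrease linearly to $0$ at $|y_1|=3\delta$. In one box put
\[
 \chi:=\varphi(y_2/s)\varphi(y_3/t),\qquad
 \eta:=t^{-1}\varphi(y_2/s-1)\,\one_{(t,2t)}(y_3)\,\mathbf e_3 .
\]
Then $\chi=1$ on the first rod and $\chi=0$ on the second. In $\Pi$, the field
$\curl\eta$ equals $\pm(st)^{-1}\mathbf e_1$ on the two rods and vanishes
elsewhere.

For $\phi\in\{\eta,\nabla\chi\}$ and $v\in V$, let
$G_\pm(v):=\int(v\times\phi)\cdot\mathbf e_1$, taken over the cross-section
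$y_1=\pm2\delta$ of the box. The tangential trace of $\phi$ vanishes on the
lateral faces, so
\begin{equation}\label{eq:green}
 |G_+(v)-G_-(v)|=\Big|\int_\Pi\phi\cdot\curl v-v\cdot\curl\phi\Big|
 \le\mathcal E^{1/2}\|v\|_{a,\Pi},
\end{equation}
where
$\mathcal E:=\int_\Pi\nu^{-1}|\phi|^2+(\gamma\varepsilon)^{-1}|\curl\phi|^2$. In
each medium we choose $\phi$ and a field $\hat u\in V$ supported in the box such
that
\begin{equation}\label{eq:pair}
 |G_-(\hat u)|=1,\qquad \mathcal E\,\|\hat u\|_a^2\le C\delta^2/(\Lambda s^2).
\end{equation}

$\bullet$ Medium (E):\\
Take $\phi=\eta$, and let $\hat u$ be the gradient of the nodal interpolant of
$\psi\chi$. On the Kuhn mesh its components are difference quotients of $\psi\chi$
along the axes. They are thus bounded by $1/\delta$, $1/s$ and $1/t$. The third
vanishes in the sheet, and all three vanish in the rods. Hence
$\|\hat u\|_a^2\le C\gamma\delta t/s$. Moreover
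$G_-(\hat u)=\int\hat u_2\eta_3=-1$, and
\[
 \mathcal E\le C\delta\Big(\frac st+\frac1{\gamma\Lambda st}\Big)
 \le\frac{C\delta}{\gamma\Lambda st}.
\]

$\bullet$ Medium (M):\\
Take $\phi=\nabla\chi$, and let $\hat u$ be the edge interpolant of $\psi\eta$.
Interpolation preserves the flux of the curl through every mesh triangle. So
$\curl\hat u=0$ wherever we have set $\nu=\Lambda$, and
$G_-(\hat u)=\int\chi\curl\hat u\cdot\mathbf e_1=1$. From $|\hat u|\le C/s$ and
$|\curl\hat u|\le C/s^2$ we get $\|\hat u\|_a^2\le C\delta/s^2$. Since $\phi$ is
curl-free and vanishes in the rods, $\mathcal E\le C\delta/\Lambda$.

\medskip
This proves~\eqref{eq:pair}. Let $\hat u_1,\dots,\hat u_n$ be the translates of
$\hat u$ to all boxes. Take $u=\sum_kb_k\hat u_k$ and any decomposition
$u=\sum_iR_i^T\mathbf U_i$. For the $k$th box, let $v$ be the sum of the terms
whose $\omega_i$ lies on the side $y_1\le0$ of its middle plane. Each term is
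supported within distance $\delta+h_0<2\delta$ of $\omega_i$. Hence
$|G_-(v)|=|b_k|$ and $G_+(v)=0$. At most eight terms are nonzero at any point,
so~\eqref{eq:green} gives
$b_k^2\le8\mathcal E\sum_i\|R_i^T\mathbf U_i\|_{a,\Pi_k}^2$. Summing over $k$ and
using~\eqref{eq:pair},
\[
 \sum_i\|R_i^T\mathbf U_i\|_a^2\ge\kappa_*\|u\|_a^2,\qquad
 \kappa_*:=c_0\Lambda s^2/\delta^2 .
\]
For $\mathbf U_i=A_i^{-1}R_iM_1u$ the left-hand side is $(M_1u,u)$. By the min-max
principle, $M_1^{-1}A$ has $n$ eigenvalues not exceeding $1/\kappa_*$.

If $\dim V_0<n$, the span of the corresponding eigenvectors contains some
$u'\ne0$ with $P_0u'=0$. Then
\[
 a(M_2^{-1}Au',u')=a(M_1^{-1}Au',u')\le\|u'\|_a^2/\kappa_* .
\]
The largest eigenvalue of $M_2^{-1}A$ is at least $1$, as one sees by testing on
$V_0$, or on the range of $R_1^T$ if $V_0=\{0\}$.
\end{proof}

\subsection{Optimality of the three terms}

\begin{theorem}\label{thm:lower}
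There is $c_1\in(0,1]$ such that the following holds for the box decomposition of
Section~\ref{sub:model} and every $\kappa_0\ge1$. In each case below there are
scalar coefficients and $\gamma>0$ for which \emph{every} subspace $V_0\subset V$
with $\kappa(M_2^{-1}A)\le\kappa_0$ obeys the stated bound.
\begin{enumerate}
\item[(a)] Let $\Lambda\ge\kappa_0/c_1$. For a single material in which either one
of the coefficients is constant and the other has contrast $\Lambda$,
\[
 \dim V_0\ge c_1\,\#X\,\min\{\Lambda/\kappa_0,(\delta/h)^2\}.
\]
\item[(b)] Let $\Lambda\ge\kappa_0/c_1$ and
$\sqrt{\Lambda/\kappa_0}\le\alpha\le\delta/h$. For materials of contrast at most
$\Lambda$ with $\alpha_x,\beta_x\le C\alpha$,
\[
 \dim V_0\ge c_1\,\#X\,\alpha\sqrt{\Lambda/\kappa_0}.
\]
\item[(c)] Let $1\le\beta\le(\delta/h)^2$. For materials with constant
coefficients and $\alpha_x,\beta_x\le C\beta$,
\[
 \dim V_0\ge c_1\,\#X\,\beta .
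\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $s_*:=\delta\sqrt{2\kappa_0/(c_0\Lambda)}$, and take $c_1\le c_0/2$, so that
$s_*\le\delta$ in (a) and (b). Whenever $s\ge s_*$, Lemma~\ref{lem:rods} forces
$\dim V_0\ge n\simeq\#X\,\delta^2/(st)$. Write $[r]$ for the least power of two
not below $r$.

For (a), take $s=t=[\max\{s_*,h_0\}]$ and either medium.

For (b), take medium (E) with $s=[s_*]$ and $t=[\delta/\alpha]$. The restrictions
on $\alpha$ give $h_0\le t\le s$. The materials are the sheets and their
complement, and each $Q_x$ meets at most $C\alpha$ facets.

For (c), take medium (E) with $s=t=[\delta/\sqrt\beta]$, and make the value
$\Lambda$ in the rods so large that $s_*\le s$. The materials are the rods and
their complement, and each $Q_x$ meets at most $C\beta$ facets.
\end{proof}

If $\kappa_0\ge2160$, we may take $\tau=\kappa_0/216$ in Corollary~\ref{cor:tau}.
The resulting coarse space gives $\kappa(M_2^{-1}A)\le\kappa_0$, and its dimension
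is within a constant factor of the lower bound in each of the three cases. For a
single material we have $\alpha_x,\beta_x\le C$, and the two bounds combine as
follows.

\begin{corollary}
Consider the box decomposition of Section~\ref{sub:model}, with $\kappa_0\ge2160$
and $\Lambda\ge\kappa_0/c_1$. In the worst case over all $\gamma>0$ and all $\nu$,
$\varepsilon$ of contrast at most $\Lambda$ on $\Omega$, the least dimension of a
coarse space with $\kappa(M_2^{-1}A)\le\kappa_0$ is, up to absolute constant
factors,
\[
 N\,\min\Big\{\frac{\Lambda}{\kappa_0}\Big(\frac H\delta\Big)^2,\
 \Big(\frac Hh\Big)^2\Big\}.
\]
The locally computed coarse space of Corollary~\ref{cor:tau} attains this order.
\end{corollary}

\end{document}
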